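\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The exact worst-case constants of splitting algorithms for inertial damping systems with several gradient evaluations per step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Nesterov's method is a Lie--Trotter splitting of an inertial system with Hessian-driven damping. Related splittings evaluate several gradients per step, and we determine how fast such algorithms can be on $L$-smooth convex functions. The answer is governed by the \emph{pattern} $d$ of the algorithm, namely the fractions of the momentum step that separate its $k$ gradient evaluations. Among fixed-step algorithms with pattern $d$, the best asymptotic guarantee after $n$ steps is exactly $2L\|x_0-x^*\|^2/(K(d)n^2)$, where $K(d)$ is the value of an explicit convex program. Only equal spacing reaches the information-based bound. Evaluating all the gradients after a single momentum step is the worst choice: it loses a factor that equals $6-2\sqrt5$ for $k=2$ and tends to $4$ as $k\to\infty$. For Alecsa's LT-S-IGAHD algorithms with nonnegative bias correction, the best constant is $\sqrt2-1$. It is attained exactly on the threshold where spurious fixed points appear.

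\section{Preliminaries}\label{S1}

Alecsa \cite{Alecsa} showed that Nesterov's method \cite{Nesterov} is a Lie--Trotter splitting of a Hessian-driven damping system, and derived further algorithms by combining splitting with symplectic integrators. Like IGAHD \cite{ACFR} and the accelerated residual method \cite{Nguyen}, these algorithms evaluate two gradients for each momentum step. His convergence theorem gives the order $O(1/n^2)$, which one gradient per step already achieves. We therefore ask: \emph{what can the extra gradients of a splitting achieve, and how does this depend on where in the step they are evaluated?}

Our first contribution is a lower bound that depends only on the positions of the evaluations (Theorem \ref{Lower}). It is strictly larger than the information-based bound whenever the positions are not equally spaced. The second is an algorithm that attains this bound for every choice of positions (Theorem \ref{Upper}). The third is the exact best constant within Alecsa's own family (Theorem \ref{Silver}).

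Throughout, $f:\mathbb R^N\to\mathbb R$ is convex and differentiable, has a minimizer $x^*$, and has a $1$-Lipschitz gradient. We denote by $\mathcal F$ the class of these functions, with $N$ arbitrary. A general Lipschitz constant $L$ is handled by replacing $f$ with $f/L$. The system that is split in \cite[Theorem 2]{Alecsa} is
\begin{equation}\label{DS}\tag{DS}
\dot x=\frac{\alpha-1}{t}(z-x)-\beta\nabla f(x),\qquad \dot z=-\frac{t}{\alpha-1}\nabla f(x).
\end{equation}
We call its three terms, in this order, the \emph{drift}, the \emph{descent} and the \emph{kick}. Euler steps for drift, kick and descent, with $\beta$ equal to the time step, give Nesterov's method. The general two-gradient algorithm of \cite{Alecsa} is
\begin{equation}\label{LT}\tag{LT-S-IGAHD}
\begin{cases}
y_n=x_n+\alpha_n(x_n-x_{n-1})-\lambda_n[\nabla f(x_n)-\nabla f(x_{n-1})]-\omega_n\nabla f(x_n),\\
x_{n+1}=y_n-s\nabla f(y_n)+\gamma_n\nabla f(x_n),
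\end{cases}
\end{equation}
where $n\ge1$, $\alpha_n=1-\alpha/n$, $\alpha\ge3$ and $s>0$. The weight $\gamma_n$ is called the bias correction. We always start from $x_1=x_0$.

\subsection{Some notes on the pattern of an algorithm}\label{S11}

A \emph{fixed-step algorithm with $k$ gradients per step} has query points and outputs
\[
u_j=x_0-\sum_{1\le l<j}H_{jl}\nabla f(u_l),\qquad
\hat x_n=x_0-\sum_{1\le l\le nk}\hat H_{nl}\nabla f(u_l)\qquad(j,n\ge1),
\]
with arbitrary real coefficients that do not depend on $f$. Its worst-case error is
\[
W_n:=\sup\Big\{\frac{f(\hat x_n)-f(x^*)}{\|x_0-x^*\|^2}\ :\ f\in\mathcal F,\ x^*\in\operatorname{argmin}f,\ x_0\ne x^*\Big\}.
\]
The row sums $D_j:=\sum_lH_{jl}$ and $\hat D_n:=\sum_l\hat H_{nl}$ are the displacements of the algorithm on an affine function of unit slope. We write $X_n:=D_{nk}$.

\begin{definition}\label{Pattern}
Let $d=(d_1,\dots,d_k)$ have nonnegative entries with sum $1$. The algorithm \emph{has pattern $d$} if there is a sequence $v_n\to+\infty$ with $v_{n+1}/v_n\to1$ such that
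\[
\frac{D_{nk+i}-D_{nk+i-1}}{v_n}\to d_i\quad(1\le i\le k),\qquad \hat D_n-X_n=O(v_n).
\]
\end{definition}

The last condition says that, on an affine function, the output stays within a bounded number of steps of the current position. Only row sums are restricted, so the memory and the individual coefficients are arbitrary.

To identify patterns we use Chung's lemma \cite{Chung} in the following form. For $a\ge0$ and $p>0$,
\begin{equation}\label{Chung}
q_{n+1}=\Big(1-\frac{a+o(1)}{n}\Big)q_n+(b+o(1))n^{p-1}\quad\Longrightarrow\quad \frac{q_n}{n^p}\to\frac b{a+p}.
\end{equation}
Indeed, $\varepsilon_n=q_n/n^p-b/(a+p)$ satisfies $\varepsilon_{n+1}=(1-(a+p+o(1))/n)\varepsilon_n+o(1/n)$.

\begin{example}[Splittings]
Let $\alpha>1$. Suppose that one step of length $h$ for \eqref{DS} is a fixed finite sequence of Euler drifts, kicks and descents. Assume that the drift times are nonnegative, and that the drift times and the kick times each add up to $h$. Let $d_ih$ be the drift time between the $(i-1)$-th and the $i$-th gradient evaluation, counted cyclically.

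On an affine function, the displacement of $z$ is $Z_n\sim h^2n^2/(2\alpha-2)$, and
\[
X_{n+1}=X_n+\frac{\alpha-1+o(1)}n(Z_n-X_n)+O(1).
\]
By \eqref{Chung}, $X_n\sim h^2n^2/(2\alpha+2)$. A drift of duration $\delta h$ thus moves $x$ by $\delta v_n+o(n)$, where $v_n=h^2n/(\alpha+1)$, whereas a descent moves it by $O(1)$. Hence the splitting has pattern $d$.

Nesterov's method has pattern $(1)$. The Lie--Trotter order drift, descent, kick has pattern $(1,0)$. So has the Strang splitting half drift, half kick, descent, half kick, half drift.
\end{example}

\begin{example}[One momentum step]\label{ExLT}
Suppose that the weights in \eqref{LT} converge to $\lambda,\omega,\gamma$, and define the \emph{effective step}
\[
\kappa:=s+\omega-\gamma .
\]
The queries are $u_1=x_0$, $u_{2n}=x_n$ and $u_{2n+1}=y_n$. The increments $v_n=X_n-X_{n-1}$ satisfy $v_{n+1}=\alpha_nv_n+\kappa+o(1)$. Therefore
\begin{equation}\label{AffineLT}
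\frac{v_n}n\to\frac{\kappa}{\alpha+1},\qquad \frac{X_n}{n^2}\to\frac{\kappa}{2(\alpha+1)},\qquad D_{2n+1}=X_{n+1}+O(1).
\end{equation}
For $\kappa>0$ the pattern is $(1,0)$. This covers LT-SE1, LT-SV2 and ARDM in \cite{Alecsa}. It also covers IGAHD, whose row sums are those of a member of the family.

The same computation gives the pattern $(1,0,\dots,0)$ for every two-loop method that alternates one extrapolation $x_n+\alpha_n(x_n-x_{n-1})$ with a fixed inner routine of $k$ gradients and positive total step.
\end{example}

\subsection{A brief review of worst-case bounds}\label{S12}

Drori \cite{Drori} proved that, in high dimension, the best guarantee after $p$ gradient evaluations is $(1+o(1))\|x_0-x^*\|^2/p^2$. It is attained by the optimized gradient method \cite{DT,KF}. The optimal fixed-step methods are studied further in \cite{GJP}. For the algorithms above, Drori's bound gives $\liminf n^2W_n\ge1/k^2$, and we know of no sharper bound for these classes. The analyses in \cite{ACFR,Alecsa,Adly} give sufficient conditions for the order $O(1/n^2)$.

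Lower bounds for restricted classes are known for gradient descent \cite{MaChen,YeLiu} and for the heavy ball method \cite{MaZhang}. Neither class reaches the order $1/n^2$. For strongly convex functions, \cite{PT} finds exact constants for stationary methods with one gradient per step.

We borrow several ideas. Hard functions that reveal one coordinate per query go back to Nemirovski and Yudin \cite{NY}; see also \cite{Drori}. Ma and Zhang \cite{MaZhang} turn accumulated velocity into error by means of a penalty that is met only late in the run. Our energies are of the type used by G\"uler \cite{Guler} and by Park, Park and Ryu \cite{PPR}. Inequality \eqref{Block} below is a form of the certificate for the silver step $\sqrt2$ \cite{AP,GSW}, and we use it as an inexact proximal step in the manner of \cite{MS}. The notion of pattern, the program $K(d)$ and the matching bounds are, to our knowledge, new.

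\subsection{The organization of the paper}

Section \ref{S2} introduces $K(d)$ and proves the lower bound. Section \ref{S3} builds the optimal algorithm from the Lagrange multipliers of the same program. Section \ref{S4} treats \eqref{LT}.

\section{The lower bound for a given pattern}\label{S2}

\subsection{A convex program and its multipliers}\label{S21}

Extend $d$ periodically, and define the nodes $(c_j)_{j\in\mathbb Z}$ by $c_0=0$ and $c_j-c_{j-1}=d_j$. Thus $c_{j+k}=c_j+1$. A \emph{staircase} is a real sequence $(F_j,r_j,\xi_j)_{j\in\mathbb Z}$ with $F_{j+k}=F_j+1$, $r_{j+k}=r_j>0$, $\xi_{j+k}=\xi_j$ and
\begin{equation}\label{St}\tag{St}
F_j+r_j-\xi_j(c_j-c_l)\le F_l\qquad(j-k\le l<j).
\end{equation}
The case $l=j-k$ gives $\xi_j\ge1+r_j$. Replacing $l$ by $l-k$ lowers the left side by $\xi_j$ and the right side by $1$. Hence \eqref{St} holds for all $l<j$. We define
\[
K(d):=\inf\Big\{\sum_{j=1}^k\frac{\xi_j^2}{2r_j}\ :\ (F,r,\xi)\text{ is a staircase}\Big\}.
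\]
This number, often written $K$, is invariant under cyclic shifts of $d$. In the proof of Proposition \ref{Climb} it will be the kinetic energy needed to lift the objective by one unit in one step.

\begin{lemma}\label{KKT}
The infimum is attained. After a cyclic shift of $d$, we have $c_1>0$, and there are numbers $\mu_{lj}\ge0$, $0\le l<j\le k$, such that
\[
A_j:=\sum_{l<j}\mu_{lj}\qquad\text{and}\qquad a_j:=\sum_{l<j}\mu_{lj}(c_j-c_l)
\]
satisfy
\begin{equation}\label{Flow}
a_j^2=2A_j>0\ \ (1\le j\le k),\qquad \sum_{i>j}\mu_{ji}=A_j\ \ (1\le j<k),\qquad \sum_{i}\mu_{0i}=A_k=\sum_{j=1}^ka_j=K.
\end{equation}
\end{lemma}

\begin{proof}
The choice $F_j=(k+1)c_j-j$, $r_j=1$, $\xi_j=k+1$ is a staircase. Normalize $F_0=0$. On a sublevel set of the cost, the inequality $\xi_j\ge1+r_j$ confines $r_j$ and $\xi_j$ to compact subsets of $(0,\infty)$. Moreover, \eqref{St} gives $1-\xi_k\le F_j\le\xi_j$ for $1\le j<k$. So a minimizer exists.

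The constraints are affine, so the minimizer has multipliers $\mu_{lj}\ge0$ for $j-k\le l<j$. Extend them periodically, and define $A_j$ and $a_j$ by the sums above. Stationarity in $\xi_j$, $r_j$ and $F_j$ reads
\begin{equation}\label{Stationary}
a_j=\frac{\xi_j}{r_j},\qquad A_j=\frac{\xi_j^2}{2r_j^2},\qquad \sum_{i>j}\mu_{ji}=A_j .
\end{equation}
Shift the indices so that the periodic sequence $F_j-c_j$ is minimal at $j=0$. We claim that $\mu_{li}=0$ whenever $l<0<i$. Otherwise \eqref{St} is an equality for the pair $(l,i)$. Comparing it with \eqref{St} for $(0,i)$ and using minimality, we obtain
\[
\xi_i(c_0-c_l)\le F_0-F_l\le c_0-c_l .
\]
Since $\xi_i>1$, this forces $c_l=c_0$ and $F_l=F_0$, which contradicts \eqref{St} for $(l,0)$.

Thus the multipliers form a flow from $0$ to $k$ that is conserved at $1,\dots,k-1$. In particular $\mu_{01}c_1=a_1>0$. By conservation,
\[
\sum_{j=1}^ka_j=A_k(c_k-c_0)=A_k,\qquad \sum_{0\le l<j\le k}\mu_{lj}(F_j-F_l)=A_k(F_k-F_0)=A_k .
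\]
By complementary slackness and \eqref{Stationary}, the last sum equals $\sum_j(\xi_ja_j-r_jA_j)=K$.
\end{proof}

Let $\theta_0=0$, and let $\theta_j>0$ solve $\theta_j^2-\theta_j=\theta_{j-1}^2$. This is Nesterov's sequence, and $\theta_2$ is the golden ratio.

\begin{proposition}\label{Values}
For every pattern, $2\theta_k^2\le K(d)\le2k^2$. The lower bound is attained by $d=(1,0,\dots,0)$. The upper bound is attained if and only if $d=(1/k,\dots,1/k)$.
\end{proposition}

\begin{proof}
\textbf{(Step I)} By \eqref{Flow}, the total flow from $\{l<j\}$ to $\{i\ge j\}$ equals $K$. Hence $A_j\le K$, and
\[
K=\sum_j\sqrt{2A_j}\le k\sqrt{2K}.
\]
If equality holds, then every $A_j$ equals $K$, so no flow jumps over any index. In that case $Kd_j=a_j=\sqrt{2K}$, and the $d_j$ are equal. Conversely, if $d_j=1/k$, every staircase satisfies
\[
\frac{\xi_j^2}{2r_j}\ge2k\xi_j-2k^2r_j\ge2k^2(F_j-F_{j-1}),
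\]
and summing gives $K\ge2k^2$.

\textbf{(Step II)} Take any staircase and any $\xi>1$, and put $\psi_j=\min_{l\le j}(F_l-\xi c_l)$. These numbers are finite and nonincreasing in $j$, and $\psi_0-\psi_k=\xi-1$. If $\xi_j\le\xi$, then \eqref{St} gives $\psi_j\le\psi_{j-1}-r_j$. Consequently
\[
\sum_{1\le j\le k,\ \xi_j\le\xi}r_j\le\xi-1 .
\]
Relabel the pairs $(r_j,\xi_j)$ so that $\xi_1\ge\dots\ge\xi_k$, and take $\xi=\xi_j$. This gives
\[
K(d)\ge K_k:=\inf_{r_1,\dots,r_k>0}\ \sum_{j=1}^k\frac{(1+r_j+\dots+r_k)^2}{2r_j}.
\]
Equality holds for $d=(1,0,\dots,0)$. Indeed, for any $r$, the formulas $F_j=1+\sum_{j<i\le k}r_i$ and $\xi_j=F_j+r_j$, $1\le j\le k$, then define a staircase.

Dividing $r_1,\dots,r_{k-1}$ by $1+r_k$, we find
\[
K_k=\min_{r>0}\Big[(1+r)K_{k-1}+\frac{(1+r)^2}{2r}\Big]=K_{k-1}+1+\sqrt{2K_{k-1}+1},\qquad K_0=0 .
\]
The sequence $2\theta_k^2$ satisfies the same recursion.
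\end{proof}

\begin{example}[All patterns with two gradients]\label{Two}
Let $d=(\delta,1-\delta)$ with $1/2\le\delta\le1$, and let $\theta>0$ solve $\theta^2-\theta=1/\delta$. Note that $\theta\ge1/\delta$. Put $F_0=0$ and
\begin{gather*}
\xi_2=\frac{2\theta}{2\theta-1},\qquad r_2=\xi_2-1,\qquad \xi_1=2\xi_2,\qquad F_1=r_1=\delta\xi_2,\\
\mu_{01}=\mu_{12}=\frac2{\delta^2},\qquad \mu_{02}=2\theta^2-\frac2{\delta^2},\qquad \mu_{-1,1}=0 .
\end{gather*}
Then \eqref{St} holds, with equality for the pairs $(0,1)$, $(1,2)$ and $(0,2)$. Also \eqref{Stationary} holds, with $a_1=2/\delta$ and $a_2=2\theta$. The program is convex, so $K(\delta,1-\delta)=2\theta^2$. This value decreases from $8$ at $\delta=1/2$ to $3+\sqrt5$ at $\delta=1$.
\end{example}

\subsection{The hard functions}\label{S22}

For a finite convex function $P$, let $P^\flat(u)=\min_w\{P(w)+\frac12\|u-w\|^2\}$ be its Moreau envelope. It is convex, has a $1$-Lipschitz gradient, and has the same minimizers and minimum as $P$. Furthermore,
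\begin{equation}\label{Moreau}
g=\nabla P^\flat(u)\iff g\in\partial P(u-g),\qquad\quad P^\flat\ge\ell-\tfrac12\|\nabla\ell\|^2\ \text{ for every affine }\ell\le P .
\end{equation}
We denote by $e_1,e_2,\dots$ the standard basis, and by $E_j$ the span of $e_1,\dots,e_j$, with $E_0=\{0\}$.

The first estimate is the Huber example of \cite{DT}. It shows that a fast algorithm must travel far on an affine function.

\begin{lemma}\label{Huber}
If $D_1,\dots,D_{nk}$ and $\hat D_n$ are at most $\bar D$, then $W_n\ge1/(4\bar D+2)$.
\end{lemma}

\begin{proof}
Note that $\bar D\ge D_1=0$. Let $f$ be the envelope of $\max(0,x)$ on $\mathbb R$, so that $f(x)=x-\frac12$ for $x\ge1$. Take $x^*=0$ and $x_0=2\bar D+1$. By induction, all the queries and the output are at least $\bar D+1$. Hence $W_n\ge(\bar D+\frac12)/(2\bar D+1)^2$.
\end{proof}

We record three consequences of Definition \ref{Pattern}:
\begin{equation}\label{Facts}
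\frac{D_{nk+j}-X_n}{v_n}\to c_j\ \text{ for each fixed }j\ge0,\qquad v_n=o(X_n),\qquad \max_{j\le nk}D_j\le X_n+o(v_n).
\end{equation}
The first is immediate, and it shows that $X_n$ eventually increases to $+\infty$. The second follows because $X_n\ge X_n-X_{n-M}\sim Mv_n$ for every fixed $M$. For the third, let $mk<j\le(m+1)k$. Then $D_j\le X_{m+1}+o(v_m)$, and this is at most $X_{m+2}$ for large $m$.

The second estimate shows that a fast algorithm must not travel too quickly. We let it gain speed on an affine slope and then make it climb a staircase.

\begin{proposition}\label{Climb}
Every algorithm with pattern $d$ satisfies $\displaystyle\liminf_{n\to\infty}\frac{X_n^2}{v_n^2}\,W_n\ge\frac1{2K(d)}$.
\end{proposition}

\begin{proof}
\textbf{(Step I) The function.} Take an optimal staircase with $F_0=0$. Fix an integer $M\ge1$, and put $J=Mk+1$ and $\tilde F_j=F_j-j/J$. By \eqref{St},
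\begin{equation}\label{Strict}
\tilde F_i+r_i+\xi_i(c_j-c_i)\le\tilde F_j-1/J\qquad(0\le j<i\le J).
\end{equation}
In $\mathbb R^J$ define
\[
B^2=\sum_{j=1}^J\frac{\xi_j^2}{r_j}\le2K(M+1),\qquad e=\frac1B\sum_{j=1}^J\frac{\xi_j}{\sqrt{r_j}}\,e_j ,
\]
so that $\|e\|=1$. For large $n$, put $m=n-M$, $b=v_m/B$ and $x_0=0$. For $1\le j\le J$, let
\[
\ell_j(w)=b\sqrt{r_j}\,\langle e_j,w-x^*\rangle,\qquad\text{where}\quad x^*=X_me-b\sum_{j=1}^J\frac{\tilde F_j+r_j-\xi_jc_j}{\sqrt{r_j}}\,e_j .
\]
Then $\|\nabla\ell_j\|^2=b^2r_j$, and for all real $t$,
\begin{equation}\label{Line}
\ell_j\big((X_m+tv_m)e\big)=b^2\big[\tilde F_j+r_j+\xi_j(t-c_j)\big].
\end{equation}
Define
\[
\Psi=\max(0,\ell_1,\dots,\ell_J),\qquad P(w)=\Psi(w)-\langle e,w-x^*\rangle,\qquad f=P^\flat .
\]
We have
\[
\langle e,w-x^*\rangle=\sum_j\frac{\xi_j}{v_mr_j}\,\ell_j(w)\le\varepsilon_n\Psi(w),\qquad \varepsilon_n:=\frac1{v_m}\sum_j\frac{\xi_j}{r_j}\to0 .
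\]
For large $n$ it follows that $P\ge(1-\varepsilon_n)\Psi\ge0=P(x^*)$. Thus $f\in\mathcal F$, with minimizer $x^*$ and minimum $0$.

\textbf{(Step II) The run.} We claim that, for large $n$,
\[
\nabla f(u_i)=-e\quad(i\le mk),\qquad\quad \nabla f(u_{mk+j})\in-e+E_j\quad(1\le j<J).
\]
We argue by induction on the query. If $i\le mk$, then $u_i=D_ie$. By \eqref{Facts}, $u_i+e=(X_m+tv_m)e$ with $t\le o(1)$, uniformly in $i$. By \eqref{Line} and the case $j=0$ of \eqref{Strict}, all of $\ell_1,\dots,\ell_J$ are negative at this point. Hence $\nabla f(u_i)=-e$ by \eqref{Moreau}.

Now let $u=u_{mk+j}$ with $1\le j<J$. The induction hypothesis gives $u\in D_{mk+j}e+E_{j-1}$. By \eqref{Moreau}, the point $w=u-\nabla f(u)$ satisfies
\[
w=u+e-\sum_i\pi_i\nabla\ell_i ,
\]
where $\pi_i\in[0,1]$, and $\pi_i=0$ unless $\ell_i(w)=\Psi(w)$. For $i\ge j$, the function $\ell_i$ is constant along $E_{j-1}$. Therefore \eqref{Facts} and \eqref{Line} yield
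\[
\ell_i(w)=b^2\big[\tilde F_i+(1-\pi_i)r_i+\xi_i(c_j-c_i)+o(1)\big]\qquad(i\ge j).
\]
In particular $\ell_j(w)\ge b^2[\tilde F_j+o(1)]$. For $i>j$, \eqref{Strict} gives $\ell_i(w)\le b^2[\tilde F_j-1/J+o(1)]$. So $\pi_i=0$ for $i>j$, and the claim is proved.

\textbf{(Step III) The output.} By the claim, $\hat x_n\in\hat D_ne+E_{J-1}$. Choose $C_0$ such that $|\hat D_n-X_n|\le C_0v_n$ for large $n$. Then, eventually, $\hat D_n=X_m+tv_m$ with $t\ge M-C_0-1$. Also $c_J\le M+1$ and $\tilde F_J=M+F_1-1$. Apply \eqref{Moreau} to the minorant $(1-\varepsilon_n)\ell_J$ of $P$:
\[
f(\hat x_n)\ge(1-\varepsilon_n)\big(\ell_J(\hat D_ne)-b^2r_J\big)\ge(1-\varepsilon_n)\,b^2(M-C_1).
\]
Here $C_1=1+|F_1|+\xi_1(C_0+2)$ does not depend on $M$. Finally, $\|x^*\|=X_m+O(v_m)\sim X_n$ and $v_m\sim v_n$. For $M>C_1$ we conclude that
\[
\liminf_{n\to\infty}\frac{X_n^2}{v_n^2}W_n\ge\frac{M-C_1}{2K(M+1)} .
\]
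It remains to let $M\to\infty$.
\end{proof}

\begin{theorem}\label{Lower}
Every algorithm with pattern $d$ satisfies $\displaystyle\limsup_{n\to\infty}n^2W_n\ge\frac2{K(d)}$.
\end{theorem}

\begin{proof}
Suppose not. Proposition \ref{Climb} then gives $\limsup nv_n/X_n<2$. Since $X_{n+1}-X_n\sim v_n$, there is $p\in(0,2)$ such that $X_{n+1}\le(1+p/n)X_n$ for large $n$. Hence $X_n=O(n^p)$. By \eqref{Facts} and Lemma \ref{Huber}, $W_n\ge cn^{-p}$ for some $c>0$. Thus $n^2W_n\to\infty$, a contradiction.
\end{proof}

\begin{remark}
The hard functions live in dimension $Mk+1$. This depends on the algorithm and on the accuracy required of the constant, but not on $n$. In \cite{Drori} the dimension grows with the number of queries.
\end{remark}

\section{Optimal algorithms and their rate of convergence}\label{S3}

For $f\in\mathcal F$, put
\[
u^+:=u-\nabla f(u),\qquad \phi(u):=f(u)-f(x^*)-\tfrac12\|\nabla f(u)\|^2 .
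\]
The descent lemma gives $0\le f(u^+)-f(x^*)\le\phi(u)$. The standard inequality \cite[Theorem 2.1.5]{NesterovBook}
\[
f(u')\ge f(u)+\langle\nabla f(u),u'-u\rangle+\tfrac12\|\nabla f(u')-\nabla f(u)\|^2
\]
can be rewritten as
\begin{equation}\label{CI}\tag{CI}
\phi(u)-\phi(u')\le\langle\nabla f(u),u^+-u'^{\,+}\rangle\qquad\text{for every pair }(u,u').
\end{equation}

Take $d$ shifted as in Lemma \ref{KKT}, and extend $\mu_{lj}$, $A_j$ and $a_j$ periodically. Set $w_0=z_0=x_0$. For $n\ge0$ and $nk<j\le(n+1)k$, with sums running over $nk\le l<j$, define
\begin{equation}\label{OS}\tag{OS$_d$}
\begin{cases}
\displaystyle u_j=\sum_l\frac{\mu_{lj}}{A_j}\Big[z_{j-1}+\frac{c_l^2}{c_j^2}(w_l-z_{j-1})\Big],\\[2.5ex]
\displaystyle z_j=z_{j-1}-\sigma_j\nabla f(u_j),\qquad \sigma_j:=\frac14\sum_l\mu_{lj}(c_j^2-c_l^2),\\[2ex]
w_j=u_j-\nabla f(u_j).
\end{cases}
\end{equation}
The output is $\hat x_n=w_{nk}$. The bracket is the exact drift of \eqref{DS}, with $\alpha=3$, applied to $w_l$ from time $c_l$ to time $c_j$. Each stage is thus an averaged drift followed by a kick and a descent.

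\begin{theorem}\label{Upper}
The algorithm \eqref{OS} has pattern $d$. For all $f\in\mathcal F$ and $n\ge1$,
\[
f(\hat x_n)-f(x^*)\le\frac{2\|x_0-x^*\|^2}{K(d)\,n^2}.
\]
\end{theorem}

\begin{proof}
\textbf{(Step I) The energy.} Put $g_j=\nabla f(u_j)$ and $S_j=A_jc_j^2/4$. Then
\[
S_j=\sigma_j+\frac14\sum_l\mu_{lj}c_l^2,\qquad S_ju_j=\sigma_jz_{j-1}+\frac14\sum_l\mu_{lj}c_l^2w_l .
\]
Since $0\le c_j^2-c_l^2\le2c_j(c_j-c_l)$, we have $0\le\sigma_j\le c_ja_j/2$. By \eqref{Flow}, it follows that $\sigma_j^2\le2S_j$.

Add \eqref{CI} for the pairs $(u_j,u_l)$, with weights $\mu_{lj}c_l^2/4$, and for the pair $(u_j,x^*)$, with weight $\sigma_j$. The index $l=0$ has weight zero. We obtain
\begin{align*}
S_j\phi(u_j)-\frac14\sum_l\mu_{lj}c_l^2\phi(u_l)
&\le\sigma_j\langle g_j,z_{j-1}-x^*\rangle-S_j\|g_j\|^2\\
&\le\tfrac12\|z_{j-1}-x^*\|^2-\tfrac12\|z_j-x^*\|^2 .
\end{align*}
Sum over $nk<j\le(n+1)k$. By \eqref{Flow}, the values of $\phi$ at the interior indices cancel, and the energy
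\[
\mathcal E_n:=\frac K4n^2\phi(u_{nk})+\frac12\|z_{nk}-x^*\|^2,\qquad \mathcal E_0=\frac12\|x_0-x^*\|^2,
\]
is nonincreasing. This proves the bound.

\textbf{(Step II) The pattern.} Let $n\ge1$ and $nk<j\le(n+1)k$. We have $\sigma_j=na_j/2+O(1)$. Hence the row sum of $z_j$ is $Z_j=\sigma_1+\dots+\sigma_j=Kn^2/4+O(n)$. The row sum $D_j$ is a convex combination of $Z_{j-1}$ and the numbers $D_l+1$. By induction, $0\le D_j\le Z_j+j=O(n^2)$.

Since $1-c_l^2/c_j^2=2(c_j-c_l)/n+O(n^{-2})$, we get
\[
D_j=\sum_l\frac{\mu_{lj}}{A_j}\Big[D_l+\frac2n(c_j-c_l)(Z_{j-1}-D_l)\Big]+O(1).
\]
Put $v_n=Kn/2-2X_n/n$, which is $O(n)$. Induction over the $k$ indices of the step gives
\[
D_j=X_n+(c_j-n)v_n+O(1).
\]
For $j=(n+1)k$ this reads $X_{n+1}=(1-2/n)X_n+Kn/2+O(1)$. By \eqref{Chung}, $X_n\sim Kn^2/8$, and so $v_n\sim Kn/4$. As $\hat D_n=X_n+1$, Definition \ref{Pattern} is satisfied.
\end{proof}

The cyclic shift can be undone by inserting fewer than $k$ unused queries at the start and returning $w_{(n-1)k}$. We thus arrive at the main result, stated per gradient evaluation.

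\begin{corollary}\label{Main}
The least value of $\limsup_n(nk)^2W_n$ over all algorithms with pattern $d$ is
\[
C(d)=\frac{2k^2}{K(d)},\qquad\text{and}\qquad 1\le C(d)\le\frac{k^2}{\theta_k^2}<4 .
\]
The information-based value $1$ occurs only for equal spacing. The largest value occurs for $d=(1,0,\dots,0)$. It equals $6-2\sqrt5$ for $k=2$, and it tends to $4$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{Lower} and \ref{Upper} with Proposition \ref{Values}. For the statements about $\theta_k$, note that $\theta_j-\theta_{j-1}=\theta_j/(\theta_j+\theta_{j-1})$ exceeds $1/2$ and tends to $1/2$.
\end{proof}

\begin{remark}\label{Pure}
For $k=2$, \eqref{OS} is a plain composition: drift, kick, descent, drift, kick, descent. To see this, let $j=2n+1$ and $\pi=\mu_{12}/A_2$. The drift is affine, so $u_{j+1}$ is the drift, from time $c_j$ to time $c_{j+1}$, of the single point
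\[
u_j-\tau_n\nabla f(u_j),\qquad \tau_n=\pi+(1-\pi)\big(1-n^2/c_j^2\big)\sigma_j .
\]
By Example \ref{Two}, $\tau_n\to2-\pi$. For $d=(1,0)$ the second drift disappears, and the two descents have the limiting lengths $(1+\sqrt5)/2$ and $1$.
\end{remark}

\section{The best constant of the LT-S-IGAHD algorithms}\label{S4}

In this section the weights of \eqref{LT} converge to $\lambda,\omega,\gamma$. The output is $\hat x_n=x_n-\nu\nabla f(x_n)$ for a fixed $\nu\in[0,2]$. It costs no further gradient, and $\nu=0$ gives the iterate itself. We put
\[
\Lambda:=\liminf_{n\to\infty}n^2W_n .
\]
The optimal constant for the pattern $(1,0)$ is $2/K=(3-\sqrt5)/2\approx0.382$. In \eqref{LT}, however, the same number $s$ is both the kick and the descent at $y_n$. We compute what this restriction costs.

\subsection{Necessary conditions on the parameters}\label{S41}

Call $\Phi\in\mathcal F$ a \emph{wall} if $\Phi\ge0$ and $\Phi(te)=0$ for all $t\le0$, where $e$ is a unit vector. Its \emph{limit run} $(\bar x_j,\bar y_j)$ is \eqref{LT} applied to $\Phi$ with the constant coefficients $1,\lambda,\omega,\gamma$ in place of $\alpha_n,\lambda_n,\omega_n,\gamma_n$. It starts from $\bar x_{-1}=-e$ and $\bar x_0=0$, so that $\bar y_0=e$.

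\begin{lemma}\label{Wall}
If $\kappa>0$, then $\Lambda\ge4\,\Phi\big(\bar x_T-\nu\nabla\Phi(\bar x_T)\big)$ for every wall $\Phi$ and every $T\ge1$.
\end{lemma}

\begin{proof}
For large $n$, let $m=n-T$, $v=X_m-X_{m-1}$, $x_0=0$ and $x^*=(X_m+2\sqrt v)e$. Let $\psi$ be the convex $C^1$ function on $\mathbb R$ that has slope $-1$ up to $X_m+\sqrt v$, vanishes from $X_m+2\sqrt v$ on, and is quadratic in between. Then
\[
f(x)=(1-v^{-1/2})\,v^2\,\Phi\Big(\frac{x-x^*}v\Big)+\psi(\langle e,x\rangle)
\]
belongs to $\mathcal F$, and its minimum is $f(x^*)=0$.

By \eqref{AffineLT}, the queries of the affine run up to $x_m$ have displacement at most $X_m+O(1)$. At these points $\nabla f=-e$. Hence the run on $f$ has $x_{m-1}=X_{m-1}e$ and $x_m=X_me$.

In the variable $(x-x^*)/v$, these two points tend to $-e$ and $0$. The rescaled gradient $\nabla f/v$ tends to $\nabla\Phi$ locally uniformly, and the coefficients converge. Therefore
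\[
(\hat x_n-x^*)/v\to\bar x_T-\nu\nabla\Phi(\bar x_T).
\]
The conclusion follows from $\psi\ge0$ and $n^2v^2/\|x^*\|^2\to4$.
\end{proof}

\begin{lemma}\label{Necessary}
If $\Lambda<\infty$, then $\kappa>0$, and the following hold:
\[
\text{(i) }\Lambda\ge\frac{\alpha+1}{2\kappa};\qquad
\text{(ii) }\Lambda\ge\frac1{1+s};\qquad
\text{(iii) }\Lambda\ge\frac{(s-1)^2}{10}\ \text{ if }s>1;\qquad
\text{(iv) }s\omega\le\kappa .
\]
\end{lemma}

\begin{proof}
The inequality $\kappa>0$ and part (i) follow from Lemma \ref{Huber} and \eqref{AffineLT}. For the other parts we apply Lemma \ref{Wall}.

\textbf{(ii)} In $\mathbb R^{T+1}$, put
\[
\eta=\frac1{T+1},\qquad e=\sqrt\eta\sum_je_j,\qquad b=\frac{\sqrt\eta}{2(1+s)},\qquad \Delta=(1+s)b^2=\frac{\eta}{4(1+s)} .
\]
Let $\ell_j(w)=b\langle e_j,w\rangle-\Delta(j-1+\eta j)$, so that $\ell_j(te)=\Delta(2t-j+1-\eta j)$. The function $\Phi=\max(0,\ell_1,\dots,\ell_{T+1})^\flat$ is a wall. All the coordinates of its gradients lie in $[0,b]$.

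We show by induction on $j\le T$ that the gradients at $\bar y_{j-1}$ and $\bar x_j$ lie in $E_j$. The induction hypothesis gives
\[
\bar y_{j-1}\in je+E_{j-1},\qquad \bar x_j\in je-s\nabla\Phi(\bar y_{j-1})+E_{j-1}.
\]
Let $u$ be either point, and let $w=u-\nabla\Phi(u)$. For $i>j$,
\[
\ell_j(w)\ge\ell_j(je)-(1+s)b^2=\Delta(j-\eta j)>\Delta(j-\eta i)\ge\ell_i(je)\ge\ell_i(w).
\]
So $\ell_i$ is inactive at $w$, which completes the induction.

The output at time $T$ lies in $Te+E_T$. By \eqref{Moreau}, its value is at least
\[
\ell_{T+1}(Te)-b^2/2\ge\Delta(T-2),
\]
and the right side tends to $1/(4+4s)$ as $T\to\infty$.

\textbf{(iii)} Use coordinates $(p,q)$ in $\mathbb R^2$, with $e=(1,0)$. Put $\eta=(s-1)/10$, and let $\Phi$ be the envelope of
\[
\max\big(0,\ \tfrac12(p-q),\ \eta(q-\tfrac12)\big).
\]
This is a wall. All three pieces vanish at $(\frac12,\frac12)$, so $\nabla\Phi(e)=(\frac12,-\frac12)$ and $\bar x_1=(1-\frac s2,\frac s2)$. At $\bar x_1-(0,\eta)$ only the third piece is active, so $\nabla\Phi(\bar x_1)=(0,\eta)$. By \eqref{Moreau}, the value at the output for $T=1$ is at least
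\[
(5-\nu)\eta^2-\eta^2/2\ge(s-1)^2/40 .
\]

\textbf{(iv)} Suppose that $s\omega>\kappa$. Choose $\tau\in(\kappa/(s\omega),1)$ with $s\tau\ne1$ and $\nu\tau\ne1$. On a quadratic of curvature $\tau$, the limit recursion has the characteristic polynomial
\[
\chi(\zeta)=\zeta^2-\Sigma\zeta+(1-s\tau)(1-\lambda\tau),\qquad \Sigma=(1-s\tau)\big(2-(\lambda+\omega)\tau\big)+\gamma\tau .
\]
Since $\chi(1)=\tau(\kappa-s\omega\tau)<0$, its roots satisfy $\zeta_1>1>\zeta_2$. Let $\rho=\max(|\zeta_1|,|\zeta_2|)>1$.

Run the scalar limit recursion from $q_{-1}=q_0=0$. Use the gradient $0$ at these two points, and the gradient $\tau(q+1)$ at all later queries. Then $q_1+1=1-s\tau$ and $q_2+1=(\Sigma-1)(1-s\tau)$. From there on, $q_j+1$ follows the linear recursion with polynomial $\chi$. Thus
\[
q_j+1=(1-s\tau)\,\frac{(\zeta_1-1)\zeta_1^{\,j-1}-(\zeta_2-1)\zeta_2^{\,j-1}}{\zeta_1-\zeta_2}\qquad(j\ge1).
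\]
Both modes are present. Hence $q_j=O(\rho^j)$, and $|q_j|\ge c\rho^j$ for some $c>0$ and infinitely many $j$.

For large $T$, put $\varepsilon=T^{-3}$ and $\delta=\rho^{-T/2}$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi'(t)=\varepsilon\min(2t,1)$ for $t\ge0$. Then
\[
\Phi(p,q)=\frac\tau2q^2+\psi(p+\delta q)
\]
is a wall for $e=(1,0)$. Wherever $p+\delta q\ge\frac12$, its gradient is $(\varepsilon,\tau q+\varepsilon\delta)$.

The first query $\bar y_0=e$ lies in this region. Let $1\le j\le T$. As long as the earlier queries lie in the region, the points $\bar y_{j-1}$ and $\bar x_j$ have
\[
p=j+O(\varepsilon T^2),\qquad \delta q=O(\varepsilon\delta^2\rho^T)=O(\varepsilon),
\]
and the second coordinate of $\bar x_j$ is $\varepsilon\delta q_j/\tau$. So for large $T$ the run stays in the region up to $\bar x_T$. The second coordinate of the output is therefore
\[
\frac{\varepsilon\delta}\tau\big[(1-\nu\tau)(q_T+1)-1\big].
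\]
This is unbounded in $T$. Lemma \ref{Wall} gives $\Lambda=\infty$, a contradiction.
\end{proof}

\subsection{The optimal choice of the parameters}\label{S42}

The condition $\gamma\ge0$ below is the one imposed in \cite[Subsection 2.4]{Alecsa}. It holds for all the examples of that paper.

\begin{theorem}\label{Silver}
\textbf{(a)} If $\gamma\ge0$, then $\Lambda\ge\sqrt2-1$. Equality forces $\alpha=3$, $s=\sqrt2$, $\omega=2+\sqrt2$ and $\gamma=0$.

\textbf{(b)} Choose
\[
\alpha=3,\qquad s=\sqrt2,\qquad \lambda_n=\alpha_n,\qquad \omega_n=1+(1+\sqrt2)\frac{n-1}n,\qquad \gamma_n=0,\qquad \nu=1 .
\]
Then, for all $f\in\mathcal F$ and $n\ge3$,
\[
f(\hat x_n)-f(x^*)\le\frac{(\sqrt2-1)\,\|x_0-x^*\|^2}{(n-1)^2}.
\]
\end{theorem}

\begin{proof}
Put $\kappa_0=2+2\sqrt2$, so that $2/\kappa_0=\sqrt2-1$.

\textbf{(Step I) The lower bound.} Suppose that $\Lambda\le\sqrt2-1$. Parts (i)--(iii) of Lemma \ref{Necessary} give $\kappa\ge\kappa_0$ and $\sqrt2\le s<2+\sqrt2$. Substituting $\omega=\kappa-s+\gamma$ in part (iv), we get
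\[
(\kappa-\kappa_0)(s-1)+s\gamma\le s^2-\kappa_0(s-1)=(s-\sqrt2)(s-2-\sqrt2)\le0 .
\]
Both terms on the left are nonnegative. Hence $\kappa=\kappa_0$, $\gamma=0$, $s=\sqrt2$ and $\omega=2+\sqrt2$. Part (i) now gives $\alpha=3$ and $\Lambda=\sqrt2-1$. This proves (a).

\textbf{(Step II) One iteration.} Take the parameters in (b). Write $G=\nabla f(y_n)$, $g=\nabla f(x_{n+1})$ and
\[
Q_n=\sqrt2\,G+(2+\sqrt2)\,g .
\]
We have $y_n^+=y_n-G$ and $x_{n+1}^+=y_n-\sqrt2G-g$. For any point $u$, add \eqref{CI} for the pairs
\[
(y_n,u),\qquad(x_{n+1},u),\qquad(x_{n+1},y_n),\qquad(y_n,x_{n+1}),
\]
with the respective weights $\sqrt2$, $2+\sqrt2$, $1+\sqrt2$ and $1$. The right side of the sum is
\[
\langle Q_n,y_n-u^+\rangle-\sqrt2\|G\|^2-(2+\sqrt2)\langle g,\sqrt2G+g\rangle-\big\langle(1+\sqrt2)g-G,\,(\sqrt2-1)G+g\big\rangle .
\]
The last three terms add up to
\[
-\|G\|^2-(2+2\sqrt2)\langle G,g\rangle-(3+2\sqrt2)\|g\|^2=-\tfrac12\|Q_n\|^2 .
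\]
Consequently
\begin{equation}\label{Block}
\kappa_0\big(\phi(x_{n+1})-\phi(u)\big)\le\langle Q_n,y_n-u^+\rangle-\tfrac12\|Q_n\|^2 .
\end{equation}

\textbf{(Step III) The energy.} The first line of \eqref{LT} now reads
\[
y_n=x_n^++\alpha_n(x_n^+-x_{n-1}^+)-(\omega_n-1)\nabla f(x_n).
\]
Define $z_n=x_n^++\frac n2(y_n-x_n^+)$. Then
\[
z_{n+1}=x_{n+1}^++\frac{n-2}2(x_{n+1}^+-x_n^+)-\frac n2(1+\sqrt2)g=z_n-\frac n2Q_n .
\]
Put $\mathcal E_n=\frac{\kappa_0}4(n-1)^2\phi(x_n)+\frac12\|z_n-x^*\|^2$. For $n\ge2$, add \eqref{Block} for $u=x_n$, with weight $n(n-2)/4$, and for $u=x^*$, with weight $n/2$. The right side of the sum is
\[
\frac n2\langle Q_n,z_n-x^*\rangle-\frac{n^2}8\|Q_n\|^2=\tfrac12\|z_n-x^*\|^2-\tfrac12\|z_{n+1}-x^*\|^2 .
\]
Therefore
\[
\mathcal E_{n+1}\le\frac{\kappa_0}4n(n-2)\phi(x_n)+\frac12\|z_n-x^*\|^2\le\mathcal E_n .
\]
In particular $\mathcal E_3\le\frac12\|z_2-x^*\|^2$.

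Finally, $z_1=y_1=x_0^+$ and $z_2=y_1-\frac12Q_1$. Inequality \eqref{Block} with $n=1$ and $u=x^*$ gives $\langle Q_1,y_1-x^*\rangle\ge\frac12\|Q_1\|^2$. Likewise, \eqref{CI} gives $\langle\nabla f(x_0),x_0^+-x^*\rangle\ge0$. Hence
\[
\|z_2-x^*\|\le\|y_1-x^*\|\le\|x_0-x^*\| .
\]
So $\mathcal E_n\le\frac12\|x_0-x^*\|^2$ for $n\ge3$, and (b) follows.
\end{proof}

\begin{remark}[Spurious fixed points]
Let $x$ be a fixed point of the limit recursion, and let $g=\nabla f(x)$. Then $\kappa g=s\,[g-\nabla f(x-\omega g)]$, and so $|\kappa|\,\|g\|\le s|\omega|\,\|g\|$. If $s|\omega|<\kappa$, every fixed point is therefore a minimizer. If $s\omega=\kappa$, every point is a fixed point for $f(x)=x^2/2$. The optimal parameters satisfy $s\omega=\kappa$. They lie exactly on the threshold where the spurious fixed points discussed in \cite[Subsection 2.4]{Alecsa} first appear.
\end{remark}

\begin{remark}
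Assumption (ii) of \cite[Theorem 20]{Alecsa} gives $\omega=\gamma$ in the limit. That theorem also requires $s\le1$, so $\kappa\le1$, and $\Lambda\ge2$ by Lemma \ref{Necessary}(i). Theorem \ref{Silver}(b) thus improves on every algorithm covered there by a factor of at least $2+2\sqrt2\approx4.83$. Per gradient evaluation, the best values of $\limsup_n(nk)^2W_n$ compare as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Class of algorithms & Best constant\\ \hline
Equal spacing, any $k$ & $1$\\
Pattern $(1,0)$ & $6-2\sqrt5\approx1.528$\\
\eqref{LT} with $\gamma\ge0$ & $4(\sqrt2-1)\approx1.657$\\
Pattern $(1,0,0)$ & $9/\theta_3^2\approx1.870$\\
Pattern $(1,0,\dots,0)$, $k\to\infty$ & tends to $4$\\
\eqref{LT} under \cite[Theorem 20]{Alecsa} & at least $8$\\ \hline
\end{tabular}
\end{center}
\end{remark}

\section*{Conclusions and Discussions}

\begin{itemize}
\item[\textbf{1)}] The spacing of the gradient evaluations fixes the best worst-case constant. One convex program gives both the hard functions and, through its multipliers, the optimal algorithm.
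\item[\textbf{2)}] A second gradient raises $K$ from $2$ to $8$ if it is evaluated half a step away from the first. It raises $K$ only to $3+\sqrt5$ if no drift separates the two. No fixed choice of damping, memory or correction terms that keeps the pattern can recover the difference.
\item[\textbf{3)}] The lower bound assumes coefficients that do not depend on $f$, nonnegative drift times, and an output near the current position. It does not cover adaptive methods or long averages.
\item[\textbf{4)}] Two questions remain open. For $k\ge3$, \eqref{OS} averages several drifted points, and we do not know the best constant of plain compositions as in Remark \ref{Pure}. If $\gamma<0$ is allowed in \eqref{LT}, our results only place the best constant between $(3-\sqrt5)/2$ and $\sqrt2-1$.
\end{itemize}

\end{document}
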